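# Exact Exponents and Limit Laws for Lipschitz Constrained Estimation of Time-Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Gamarnik, and Tsitsiklis proposed estimating a time-varying parameter by maximizing the likelihood under a Lipschitz constraint. We develop the distribution theory of this estimator. For a scalar parameter and a convex loss, we prove that a given overshoot at a given time has probability at most $(1+D)e^{-D}$. For Gaussian regression and natural exponential families, $D$ is exactly the Kullback–Leibler divergence from the nearest feasible path with that overshoot. The bound holds for every sample size, every design, and every feasible true path. For smooth models with a vector parameter and a possibly nonconcave likelihood, we obtain the uniform rate $(\log n/n)^{1/3}$ and a limit process at scale $n^{-1/3}$. In the scalar case we compute the limit distribution. Its density has the same product form as Chernoff's density, with the heat equation replaced by a forward–backward parabolic equation.

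**Keywords:** time-varying parameters, Lipschitz regression, cube root asymptotics, dynamic programming

## 1. Introduction

In a dynamic statistical model, independent observations $Y_1,\dots,Y_n$ are made at times $t_1\le\dots\le t_n$, and

$$Y_i\ \text{ has density }\ \phi(\theta(t_i),\cdot).$$

The family $\phi$ is known, while the path $\theta$ is only known to have bounded speed. Bertsimas, Gamarnik, and Tsitsiklis (1999), cited below as BGT, maximize the likelihood over all paths with Lipschitz constant $K$. They call this dynamic maximum likelihood estimation (DMLE). For least squares they prove uniform consistency and a tail bound whose constants are too large to give usable confidence intervals. They ask for better bounds, suggest that the squared error is of order $n^{-2/3}$, and leave the consistency of the general procedure open.

Later work has determined rates for least squares. The rate $n^{-2/3}$ follows from the entropy method of van de Geer (1990). When $K$ strictly exceeds the true Lipschitz constant, Schmidt-Hieber and Zamolodtchikov (2024) obtain optimal local rates under nonuniform designs. Under the same margin condition, the preprint *Sup-norm convergence rates* (2026) shows that the uniform rate is optimal for inputs of dimension one or two, and suboptimal in higher dimensions.

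Limit distributions are available for other estimators. These include kernel estimators of time-varying parameters (Dahlhaus, Richter, and Wu, 2019), and estimators constrained to be monotone (Prakasa Rao, 1969) or convex (Groeneboom, Jongbloed, and Wellner, 2001). We know of no limit distribution for the Lipschitz constrained estimator, even with Gaussian noise.

Our approach is to read the optimality conditions as a dynamical system in the fitted value and a Lagrange multiplier. It gives the following results.

1. A finite sample deviation bound with the exact exponent (Theorem 1). It needs no margin in $K$ and no condition on the design. It implies that, in every scalar model with a concave log-likelihood, the error of the DMLE at each time is controlled by the hardest two-point testing problem at that time (Corollary 1).
2. The uniform rate and a local limit process for smooth models with a vector parameter (Theorem 2). This covers the nonconvex mean–variance model and the varying coefficient model of BGT.
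3. A formula for the scalar limit distribution, and its tail behavior (Theorem 3). It leads to the exact asymptotic risk of least squares at every Lipschitz function, and to asymptotically exact confidence intervals (Section 7).

## 2. The dynamic model and its estimator

Let $\theta_i=\theta(t_i)\in\mathbb R^m$, and let $\mathcal K\subset\mathbb R^m$ be a compact convex set of permitted velocities. A sequence $x_1,\dots,x_n$ is *feasible* if

$$x_{i+1}-x_i\in(t_{i+1}-t_i)\mathcal K,\qquad i=1,\dots,n-1 .$$

For a scalar parameter we take $\mathcal K=[-K,K]$. We always assume that the true sequence is feasible. Observation $i$ contributes a loss $\ell_i(x)$, such as $-\log\phi(x,Y_i)$ or $(Y_i-x)^2$.

*DMLE algorithm (BGT)*

*Step 1.* Let $\hat\theta_1,\dots,\hat\theta_n$ minimize $\sum_i\ell_i(x_i)$ over feasible sequences.

*Step 2.* Define $\hat\theta(t)$ by linear interpolation.

We assume that a minimizer exists, and our results hold for any measurable choice of it. The Euclidean norm is written $|\cdot|$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

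## 3. Deviations from the true parameter: A finite sample result

Let $m=1$. Suppose that the $\ell_i:\mathbb R\to(-\infty,\infty]$ are independent random closed convex functions, with $\ell_i(\theta_i)<\infty$. In this section and the next, a prime denotes the left derivative, taken to be $+\infty$ to the right of the domain.

Let $d_i:\mathbb R\to[0,\infty]$ be nondecreasing functions that vanish on $(-\infty,\theta_i]$ and satisfy

$$E\exp\{-(x-\theta_i)\ell_i'(x)\}\le e^{-d_i(x)},\qquad x>\theta_i. \tag{1}$$

Section 4 supplies such functions for the standard models. Given an index $j$ and a value $x>\theta_j$, put

$$\theta^x_i=\max\{\theta_i,\ x-K|t_i-t_j|\}.$$

This is the lowest feasible sequence that lies above $\theta$ and equals $x$ at time $t_j$.

**Theorem 1.** *For every $j$ and every $x>\theta_j$,*

$$\Pr\{\hat\theta_j\ge x\}\le(1+D)e^{-D},\qquad D=\sum_{i=1}^n d_i(\theta_i^x). \tag{2}$$

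*If $j=1$ or $j=n$, the factor $1+D$ can be omitted.*

*Remarks.*

1. The right-hand side of (2) equals $\Pr\{\chi^2_4\ge2D\}$, and is read as zero when $D=\infty$.
2. Changing the sign of the parameter gives the corresponding bound for downward deviations.

**Proof:** We use the usual dynamic program for this problem (see Agarwal, Phillips, and Sadri, 2010). Let $\delta_k=K(t_{k+1}-t_k)$, $V_n=0$, and

$$U_k=\ell_k+V_k,\qquad V_k(x)=\min_{|x'-x|\le\delta_k}U_{k+1}(x').$$

The functions $U_k,V_k$ are closed, convex, and finite at $\theta_k$. The graph of $V_k$ is obtained from that of $U_{k+1}$ by moving the decreasing part left by $\delta_k$, moving the increasing part right by $\delta_k$, and inserting a flat piece. Hence

$$V_k'(x)<0\ \Longrightarrow\ V_k'(x)=U_{k+1}'(x+\delta_k), \tag{3}$$

$$U_{k+1}'(x-\delta_k)>0\ \Longrightarrow\ V_k'(x)=U_{k+1}'(x-\delta_k). \tag{4}$$

Define the nondecreasing functions

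$$D_k(x)=\sum_{i>k}d_i\big(x-K(t_i-t_k)\big),\qquad D_k^+=d_k+D_k.$$

They satisfy $D_k(x)=D^+_{k+1}(x-\delta_k)$. We claim that, for all $x>\theta_k$ and all real $r$,

$$\Pr\{-(x-\theta_k)V_k'(x)>r\}\le e^{-r-D_k(x)}, \tag{5}$$

$$\Pr\{-(x-\theta_k)U_k'(x)>r\}\le e^{-r-D^+_k(x)}. \tag{6}$$

Inequality (5) is trivial for $k=n$. Since $V_k$ is independent of $\ell_k$, conditioning on $\ell_k$ and using (1) shows that (5) implies (6). It remains to derive (5) at $k$ from (6) at $k+1$.

Put $z=x-\theta_k$ and $z_\pm=x\pm\delta_k-\theta_{k+1}$. Feasibility of $\theta$ gives $z_-\le z\le z_+$. There are three cases.

*Case 1: $r\ge0$.* On the event in (5) we have $V_k'(x)<0$, so (3) gives $-z_+U'_{k+1}(x+\delta_k)>r$. Apply (6), and use $D^+_{k+1}(x+\delta_k)\ge D_k(x)$.

*Case 2: $r<0$ and $z_->0$.* The event in (5) implies $-z_-U'_{k+1}(x-\delta_k)>r$. This is immediate if the derivative is nonpositive. Otherwise it follows from (4) and $z_-\le z$. Apply (6).

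*Case 3: $r<0$ and $z_-\le0$.* Feasibility gives $x-K(t_i-t_k)\le\theta_i$ for all $i>k$. Thus $D_k(x)=0$, and the bound in (5) exceeds one.

This proves the claim. Define $\bar V_j,\bar D_j$ in the same way as $V_j,D_j$, using the indices $i<j$. The value $\hat\theta_j$ minimizes $U_j+\bar V_j$, so $\hat\theta_j\ge x$ implies $U_j'(x)+\bar V_j'(x)\le0$. If $D=\infty$, the claim shows that this has probability zero. Otherwise, it implies that the two variables

$$D_j^+(x)-(x-\theta_j)U_j'(x),\qquad \bar D_j(x)-(x-\theta_j)\bar V_j'(x)$$

have sum at least $D$. They are independent, and each is stochastically dominated by a standard exponential variable. This gives (2). For $j=1$ the second variable is zero, and the case $j=n$ is symmetric. □

## 4. Examples

Multiplying all losses by one positive constant does not change the estimator. We use this freedom when checking (1).

### 4.1. Regression with sub-Gaussian noise

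Let $Y_i=\theta_i+\psi_i$, where $Ee^{\lambda\psi_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Take $\ell_i(x)=(Y_i-x)^2/(2\sigma^2)$. Then (1) holds with $d_i(x)=(x-\theta_i)_+^2/(2\sigma^2)$. For $x=\theta_j+z$, we get

$$D=\frac1{2\sigma^2}\sum_i(\theta_i^x-\theta_i)^2\ \ge\ \frac1{2\sigma^2}\sum_i\big(z-2K|t_i-t_j|\big)_+^2. \tag{7}$$

Let $q$ be the upper $\delta/2$ quantile of $\chi_4^2$, and let $z_j$ solve

$$\sum_i(z_j-2K|t_i-t_j|)_+^2=\sigma^2q.$$

Then $\hat\theta_j\pm z_j$ covers $\theta_j$ with probability at least $1-\delta$, for every feasible $\theta$. Replacing $\delta$ by $\delta/n$ gives a simultaneous band. In the experiment of BGT, with 100 equally spaced points in $[0,2\pi]$ and $K=1$, the pointwise 95% half-width away from the ends is below $0.81$ for $\sigma=0.5$ and below $0.27$ for $\sigma=0.1$.

### 4.2. Natural exponential families

Let $\ell_i(x)=\Lambda(x)-xY_i$, where $\Lambda$ is the log-partition function of a regular family. For $x$ in the parameter set, the left-hand side of (1) equals

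$$\exp\{\Lambda(x)-\Lambda(\theta_i)-(x-\theta_i)\Lambda'(x)\}=e^{-\mathrm{KL}(x\|\theta_i)}.$$

Therefore (2) holds with

$$D=\min\Big\{\sum_i\mathrm{KL}(\tilde\theta_i\|\theta_i):\ \tilde\theta\text{ feasible},\ \tilde\theta_j=x\Big\}.$$

This is the exponent of the best test against the single alternative $\theta^x$. In the Gaussian case, for example, let $T$ be any estimator with $\Pr_{\theta^x}\{T\ge x\}\ge1/2$. The Neyman–Pearson lemma gives

$$\Pr\nolimits_\theta\{T\ge x\}\ge\Pr\{N(0,1)\ge\sqrt{2D}\},$$

which is $e^{-D-O(\log D)}$ for large $D$.

### 4.3. Arbitrary concave log-likelihoods

Let the parameter range over an interval $\Theta$. Assume only that $-\log\phi(\cdot,y)$, extended by $+\infty$ outside $\Theta$, is closed and convex. This includes the Bernoulli and exponential models of BGT, as well as Laplace and uniform location models.

Write $\phi_x=\phi(x,\cdot)$ and $b(x,x')=-\log\int\sqrt{\phi_x\phi_{x'}}$. Following Donoho and Liu (1991) and Cai and Low (2015), define the local modulus

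$$\omega_j(u)=\sup\Big\{|\tilde\theta_j-\theta_j|:\ \tilde\theta\in\Theta^n\text{ feasible},\ \sum_ib(\theta_i,\tilde\theta_i)\le u\Big\}.$$

**Corollary 1.** *For every $u>0$,*

$$\Pr\{|\hat\theta_j-\theta_j|>\omega_j(u)\}\le(2+u)e^{-u/2}.$$

*Conversely, for every $r<\omega_j(u)$ there is a feasible $\tilde\theta$ such that every estimator, under one of $\theta$ and $\tilde\theta$, has error above $r/2$ at time $t_j$ with probability at least $e^{-2u}/4$.*

**Proof:** Take $\ell_i=-\frac12\log\phi(\cdot,Y_i)$. Convexity gives $(x-\theta_i)\ell_i'(x)\ge\ell_i(x)-\ell_i(\theta_i)$. Hence the left-hand side of (1) is at most $e^{-b(\theta_i,x)}$, where $b=\infty$ outside $\Theta$.

Let $x\in\Theta$ and $x'=\theta_i+2s(x-\theta_i)$, with $0<s\le1/2$. Log-concavity and then Hölder's inequality give

$$e^{-b(\theta_i,x')}\ge\int\phi_{\theta_i}^{1-s}\phi_x^s\ge e^{-(2-2s)b(\theta_i,x)}.$$

Thus (1) holds with $d_i(x)=\frac12\sup_{\theta_i\le x'\le x}b(\theta_i,x')$. If $x\in\Theta$ exceeds $\theta_j+\omega_j(u)$, then $\sum_ib(\theta_i,\theta_i^x)>u$, and so $D>u/2$. Theorem 1 and its mirror image prove the first assertion.

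For the second, choose $\tilde\theta$ in the definition of $\omega_j(u)$ with $|\tilde\theta_j-\theta_j|>r$. Apply Le Cam's inequality $\int\min(f,g)\ge\frac12(\int\sqrt{fg})^2$ to the two joint densities. □

## 5. Convergence to a limit process

We now allow a vector parameter and drop convexity. Let $t_i=i/n$. Let the $Y_i$ be independent, with laws drawn from a family indexed by $t\in[0,1]$, and write $E_t$ for expectation at time $t$. The loss is $\ell_i(x)=\ell(x,Y_i)$, and Step 1 is restricted to values in a compact convex set $\Theta\subset\mathbb R^m$. We assume the following.

**(A1)** The path $\theta$ lies in the interior of $\Theta$. For some $\kappa>0$, the set $\mathcal K$ contains the ball of radius $\kappa$ around every difference quotient of $\theta$.

**(A2)** The function $\ell(\cdot,y)$ is $C^3$. Its derivatives of orders one to three are bounded on $\Theta$ by $M(y)$, where $\sup_tE_te^{cM(Y)}<\infty$.

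**(A3)** $E_t[\ell(x,Y)-\ell(\theta(t),Y)]\ge c|x-\theta(t)|^2$ for all $t$ and all $x\in\Theta$.

**(A4)** The matrices $A(t)=E_t\nabla^2\ell(\theta(t),Y)$ and $\Sigma(t)=\mathrm{Cov}_t\nabla\ell(\theta(t),Y)$ are continuous in $t$.

By (A3), the scores $\xi_i=-\nabla\ell_i(\theta_i)$ have mean zero and $A(t)$ is uniformly positive definite.

The assumptions cover the Gaussian model with unknown mean and standard deviation, when $\Theta$ keeps the latter away from zero. They also cover least squares in the model $Y=\theta(t)\cdot X+\psi$, when the pairs $(X,\psi)$ are i.i.d. and sub-Gaussian, $E[\psi\mid X]=0$, and $EXX^{\mathsf T}$ is nonsingular.

*Definition 1.* Let $A$ be positive definite, let $\mathcal C$ be a compact convex set, and let $W$ be a two-sided Brownian motion with covariance $\Sigma$. A *tight solution* is a pair of processes $(G,P)$, with $G$ Lipschitz, such that

$$P(s)=P(0)+\int_0^sAG(u)\,du-W(s),\qquad G'(s)\in\operatorname*{argmax}_{v\in\mathcal C}P(s)\cdot v\quad\text{a.e.}, \tag{8}$$

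and such that the laws of the variables $P(s)$ form a tight family. The processes need not be adapted.

**Theorem 2.** *Assume (A1)–(A4), and let $\rho_n=(\log n/n)^{1/3}$.*

1. *With probability at least $1-Cn^{-2}$,*
$$\max_i|\hat\theta_i-\theta_i|\le C\rho_n,\qquad \max_k\Big|\frac1n\sum_{i\le k}\big(A(t_i)(\hat\theta_i-\theta_i)-\xi_i\big)\Big|\le C\rho_n^2.$$
2. *Let $\theta$ be differentiable at $\tau\in(0,1)$. Take $A=A(\tau)$, $\Sigma=\Sigma(\tau)$ and $\mathcal C=\mathcal K-\theta'(\tau)$. A tight solution exists, and $G$ is almost surely determined by $W$. The process $G$ is stationary, $G(0)$ is symmetric about zero, and*
$$n^{1/3}(\hat\theta-\theta)(\tau+sn^{-1/3})\Rightarrow G(s)$$
*in the topology of locally uniform convergence in $s$.*
3. *If $\theta$ has a left derivative at $\tau=1$, the same existence, uniqueness and convergence hold on $s\le0$, with the added condition $P(0)=0$.*

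*Remarks.*

1. By the Borel–Cantelli lemma, Part 1 gives almost sure uniform consistency, which answers the question of BGT for these models. Its second bound shows that running averages of the error are asymptotically linear at rate $n^{-1/2}$.
2. Part 3 describes the estimate of the current parameter from past data alone.

The proof rests on a deterministic estimate, which is proved in the Appendix.

**Proposition 1.** *Let $R\ge1$, and let $A_1,\dots,A_n$ be symmetric matrices with eigenvalues in $[1/R,R]$. Suppose that vectors $\Delta_k$ $(1\le k\le n)$ and $P_k,N_k$ $(0\le k\le n)$ satisfy $P_0=P_n=0$, $|\Delta_k|\le R$, and*

$$P_k+N_k=\frac1n\sum_{i\le k}A_i\Delta_i,\qquad|\Delta_{k+1}-\Delta_k|\le\frac Rn,\qquad P_k\cdot(\Delta_{k+1}-\Delta_k)\ge\frac\kappa n|P_k|.$$

*Suppose also that, for some $j\ge1$ and $w\in[1/n,1]$,*

$$|N_k-N_j|\le w\,(w+|k-j|/n),\qquad k=0,\dots,n. \tag{9}$$

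*Then $|\Delta_j|\le C_0w$ and $|P_j|\le C_0w^2$, where $C_0$ depends only on $R$ and $\kappa$.*

**Proof of Theorem 2:** Write $\Delta_i=\hat\theta_i-\theta_i$, $\Delta^*=\max_i|\Delta_i|$ and $A_i=A(t_i)$.

*Consistency.* Fix $\eta>0$. The feasible sequences in $\Theta^n$ have an $\eta$-net in the maximum norm whose size is bounded independently of $n$. Apply Bernstein's inequality to $n^{-1}\sum_i(\ell_i(x_i)-\ell_i(\theta_i))$ for each sequence in the net, and to $n^{-1}\sum_iM(Y_i)$. Optimality and (A3) then give $n^{-1}\sum_i|\Delta_i|^2\le C\eta$, except with exponentially small probability. Since $\Delta$ is bounded and Lipschitz, $(\Delta^*)^3\le C\eta$. We may therefore assume that $\Delta^*$ is below any fixed constant. In particular, all $\hat\theta_i$ are interior to $\Theta$.

*Optimality conditions.* Put

$$P_k=\frac1n\sum_{i\le k}\nabla\ell_i(\hat\theta_i),\qquad v_k=n(\hat\theta_{k+1}-\hat\theta_k).$$

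Translating the whole fitted sequence gives $P_n=0$. For $v\in\mathcal K$, adding a small positive multiple of $v-v_k$ to all $\hat\theta_i$ with $i>k$ preserves feasibility. It follows that

$$P_k\cdot v_k=\max_{v\in\mathcal K}P_k\cdot v. \tag{10}$$

By (A1), this implies $P_k\cdot(\Delta_{k+1}-\Delta_k)\ge\kappa|P_k|/n$. We are thus in the setting of Proposition 1, with $N_k=n^{-1}\sum_{i\le k}e_i$ and

$$e_i=A_i\Delta_i-\nabla\ell_i(\hat\theta_i)=\xi_i-\big(\nabla^2\ell_i(\theta_i)-A_i\big)\Delta_i+O\big(M(Y_i)|\Delta_i|^2\big).$$

*The uniform rate.* Consider the sums of $\xi_i$, of $\nabla^2\ell_i(\theta_i)-A_i$, and of $M(Y_i)-EM(Y_i)$ over an index interval $J$. By Bernstein's inequality, with probability at least $1-n^{-2}$ they are all bounded by $C(\sqrt{|J|\log n}+\log n)$, simultaneously for all $J$. If $\rho_n\le w\le1$ and $|J|\le nw$, summation by parts then gives

$$\frac1n\Big|\sum_J\xi_i\Big|\le C\sqrt{w\rho_n^3},\qquad\frac1n\Big|\sum_J(e_i-\xi_i)\Big|\le C\sqrt{w\rho_n^3}\,(\Delta^*+w)+Cw(\Delta^*)^2. \tag{11}$$

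Take $w=\max\{C_1\rho_n,\Delta^*/(2C_0)\}$. If $C_1$ is large and $\Delta^*$ is small, the two bounds add up to at most $w^2/2$. Cutting longer intervals into pieces, we obtain (9) for every $j$. Thus $\Delta^*\le C_0w$, which forces $w=C_1\rho_n$. Consequently $\Delta^*\le C\rho_n$ and $\max_k|P_k|\le C\rho_n^2$.

Using (11) again, now with $w=\rho_n$, we get

$$\frac1n\Big|\sum_J(e_i-\xi_i)\Big|\le C\rho_n^2\,(\rho_n+|J|/n)\quad\text{for every interval }J. \tag{12}$$

This completes Part 1.

*Tightness.* Fix $x\ge1$, and put $w=xn^{-1/3}$. For large $n$, the remainder (12) uses at most half of the allowance in (9). By Kolmogorov's maximal inequality on dyadic ranges of $|k-j|$, the sums of the $\xi_i$ exceed the other half with probability at most

$$C\sum_{l\ge0}\frac{2^lw/n}{4^lw^4}\le\frac C{x^3}.$$

Proposition 1 yields

$$\limsup_n\max_j\Pr\big\{n^{1/3}|\Delta_j|>C_0x\ \text{ or }\ n^{2/3}|P_j|>C_0x^2\big\}\le Cx^{-3}. \tag{13}$$

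*Passage to the limit.* As in Groeneboom, Jongbloed, and Wellner (2001), we identify all subsequential limits through the optimality conditions. Set

$$g_n(s)=n^{1/3}\big(\hat\theta(\tau+sn^{-1/3})-\theta(\tau)\big)-s\theta'(\tau),$$

and set $p_n(s)=n^{2/3}P_k$ for $k=\lfloor n\tau+sn^{2/3}\rfloor$. The process $g_n$ differs from the one in the theorem by $o(1)$, locally uniformly. By (10), $g_n'$ maximizes $p_n\cdot v$ over $\mathcal C$. By (12), (13) and (A4),

$$p_n(s)=p_n(0)+\int_0^sAg_n(u)\,du-W_n(s)+o_P(1)$$

locally uniformly. Here $W_n$ is the partial sum process of the $n^{-1/3}\xi_i$, started at $\tau$. It converges to $W$ by the functional central limit theorem.

The functions $g_n$ are uniformly Lipschitz. By (13), every subsequence of $(g_n,p_n,W_n)$ therefore has a further subsequence converging in law to a continuous limit $(G,P,W)$. In a Skorokhod representation the convergence is locally uniform, and $g_n'\to G'$ weakly. So $G'\in\mathcal C$, and on each bounded interval

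$$\int P\cdot G'=\int\max_{v\in\mathcal C}P\cdot v.$$

This proves (8). Since (13) is uniform in $j$, the limit is a tight solution.

*Uniqueness.* Couple two tight solutions so that they share $W$ and are conditionally independent given $W$. Put $q=P^1-P^2$, $\zeta=G^1-G^2$ and $F=\frac12q\cdot A^{-1}q$. Then $q'=A\zeta$, and the maximization in (8) gives $q\cdot\zeta'\ge0$. Hence

$$F'=q\cdot\zeta,\qquad F''\ge\zeta\cdot A\zeta\ge0 .$$

A nonconstant convex function tends to infinity at one end of the line. By tightness, this has probability zero. So $F$ is constant and $\zeta=0$. Thus $G$ is a function of $W$, and the whole sequence converges.

Time shifts of a tight solution are tight solutions, which gives stationarity. So is the reversed triple

$$\big(-G(-s),\ P(-s),\ W(-s)\big), \tag{14}$$

which gives symmetry.

At $\tau=1$ we have $p_n(0)=0$. Then $F(0)=F'(0)=0$, and the same convexity argument applies on the half-line. □

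## 6. The limit distribution for a scalar parameter

Let $m=1$ and $\Sigma>0$. Then $\mathcal C=[-\beta,\alpha]$, where

$$\alpha=K-\theta'(\tau)>0,\qquad\beta=K+\theta'(\tau)>0.$$

Let $Z_{\alpha,\beta}$ denote $G(0)$ when $A=\Sigma=1$, and let $Z^{\rm end}_{\alpha,\beta}$ be its counterpart in Part 3 of Theorem 2. By Brownian scaling, the general $G(0)$ has the law of $(\Sigma/A^2)^{1/3}Z_{\alpha,\beta}$. For maximum likelihood with Fisher information $I=A=\Sigma$, this reads

$$(nI)^{1/3}\big(\hat\theta(\tau)-\theta(\tau)\big)\Rightarrow Z_{\alpha,\beta}.$$

Let $v(y)=\alpha$ for $y>0$ and $v(y)=-\beta$ for $y\le0$. We run (8) forward from a prescribed initial state:

$$dg=v(p)\,ds,\qquad dp=g\,ds-dW,\qquad(g(0),p(0))=(z,y). \tag{15}$$

The next proposition is proved in the Appendix.

**Proposition 2.** *System (15) has a weak solution for which $(g,p)$ almost surely tends either to $(+\infty,+\infty)$ or to $(-\infty,-\infty)$. Let $h(z,y)$ be the probability of the first outcome.*

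1. *The function $h$ is nondecreasing in both arguments, and $h(z,\cdot)$ is a distribution function.*
2. *It is $C^1$, its derivative $h_{yy}$ is locally bounded and continuous for $y\ne0$, and*
$$\tfrac12h_{yy}+zh_y+v(y)h_z=0,\qquad y\ne0. \tag{16}$$
3. *It is the only bounded solution of (16) with this regularity that tends to $1$ at $(+\infty,+\infty)$ and to $0$ at $(-\infty,-\infty)$.*

**Theorem 3.** *Let $u(z)=h_y(z,0)$ and $\gamma=\frac16(\frac1\alpha+\frac1\beta)$.*

1. *The variable $Z_{\alpha,\beta}$ has density*
$$\frac12\Big(\frac1\alpha+\frac1\beta\Big)\,u(z)\,u(-z). \tag{17}$$
2. *At the endpoint, $\Pr\{Z^{\rm end}_{\alpha,\beta}>z\}=h(-z,0)$.*
3. *For all $z>0$, we have $\Pr\{Z_{\alpha,\beta}>z\}\le(1+\gamma z^3)e^{-\gamma z^3}$. As $z\to\infty$,*
$$\log\Pr\{Z_{\alpha,\beta}>z\}=-\gamma z^3+O(z^2).$$

*Remarks.*

1. Chernoff (1964) obtained a product formula of the type (17) for the law that governs monotone estimation, and Groeneboom (1989) expressed its factor through Airy functions. That problem corresponds formally to $\alpha=\infty$. We have no closed form for $u$ when both slopes are finite.
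2. For Gaussian regression with $\sigma=1$ and a linear path, the exponent $D$ at $x=\theta_j+zn^{-1/3}$ tends to $\gamma z^3$. Part 3 therefore shows that $D$ in Theorem 1 cannot be replaced by $(1+\epsilon)D$.

**Proof:** We begin with a comparison principle. Let $(g,p)$ and $(\bar g,\bar p)$ satisfy (8) with the same $W$, and suppose that $g(0)\ge\bar g(0)$ and $p(0)>\bar p(0)$. While $p>\bar p$, we have $g'\ge\bar g'$. Hence $g\ge\bar g$, and $p-\bar p$ is nondecreasing. So $p>\bar p$ for all $s\ge0$.

Fix $z$ and a tight solution, and write $Z=G(0)$. For each rational $y$, draw a solution of (15) from its conditional law given $(W(s))_{s\ge0}$, using independent auxiliary randomness. By comparison, there is a threshold $T$ such that these solutions escape upward for $y>T$ and downward for $y<T$. The distribution function of $T$ is $h(z,\cdot)$.

Repeat the construction with $-z$ in place of $z$ and with the noise $(W(-s))_{s\ge0}$. This gives a threshold $\bar T$, independent of $T$, with distribution function $h(-z,\cdot)$.

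A tight solution almost surely does not escape. Applying the comparison principle to it and to its reversal (14), we find that, almost surely,

$$Z\ge z\ \Longrightarrow\ \bar T\le P(0)\le T,\qquad Z\le z\ \Longrightarrow\ T\le P(0)\le\bar T. \tag{18}$$

The thresholds have continuous laws, so ties have probability zero. With $a(z,y)=h(-z,y)$, we obtain

$$\Pr\{Z>z\}=\Pr\{\bar T<T\}=\int_{-\infty}^\infty a\,h_y\,dy. \tag{19}$$

At the endpoint only $\bar T$ is present and $P(0)=0$. The same argument gives $\Pr\{Z^{\rm end}_{\alpha,\beta}>z\}=\Pr\{\bar T<0\}$, which is Part 2.

Equation (16) gives $vh_z=-\frac12h_{yy}-zh_y$ and $va_z=\frac12a_{yy}-za_y$. The terms containing $z$ cancel in the Jacobian, and so

$$a_yh_z-a_zh_y=-\frac{(a_yh_y)_y}{2v(y)}. \tag{20}$$

The left-hand side is nonnegative, by the monotonicity of $h$. Thus $a_yh_y$ decreases as $y$ moves away from zero. Its limits are zero, because $\int\sqrt{a_yh_y}\,dy\le1$. The integral of (20) over $y$ is therefore equal to (17).

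For $z_1<z_2$, Green's formula gives

$$\int_{z_1}^{z_2}\!\!\int_{-L}^L(a_yh_z-a_zh_y)\,dy\,dz=-\int_{-L}^L\big[ah_y\big]_{z_1}^{z_2}dy+\int_{z_1}^{z_2}\big[ah_z\big]_{-L}^Ldz.$$

The last term is at most $\sum_\pm(h(z_2,\pm L)-h(z_1,\pm L))$ in absolute value, and this tends to zero as $L\to\infty$. By (19), the right-hand side tends to $\Pr\{z_1<Z\le z_2\}$. This proves Part 1.

Let $z>0$. To escape downward from $(z,y)$, the component $g$ must reach zero. Its downward speed is at most $\beta$, so by that time $\frac12\int g^2\ge z^3/(6\beta)$. Formula (23) of the Appendix, and the symmetric argument, give

$$1-h(z,y)\le e^{-zy-z^3/(6\beta)},\qquad h(-z,y)\le e^{zy-z^3/(6\alpha)}.$$

Thus $zT+z^3/(6\beta)$ and $-z\bar T+z^3/(6\alpha)$ are each dominated by a standard exponential variable. The upper bound in Part 3 now follows from (19).

For the lower bound, (19) gives $\Pr\{Z>z\}\ge(1-h(z,0))\,h(-z,0)$. Start (15) at $(z,0)$, and put $\bar z=z+\alpha$. The solution escapes downward if $W(1)\ge\bar z+1$ and

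$$W(1+s)-W(1)>-1+\bar zs-\beta s^2/2\quad\text{for all }s\ge0.$$

These two events are independent, and the first has probability $e^{-O(z^2)}$. The second is the translate, by $k(s)=\int_0^s(\bar z-\beta r)_+dr$, of the event that a Brownian motion stays above $-1-\beta(s-\bar z/\beta)_+^2/2$. The latter event has probability $\pi\ge cz^{-1/2}$, by the reflection principle. The Cameron–Martin formula and Jensen's inequality bound the probability of its translate below by

$$\pi\exp\big\{-\tfrac12\|k'\|_2^2-\|k'\|_2/\sqrt\pi\big\}=\exp\{-z^3/(6\beta)-O(z^2)\}.$$

The factor $h(-z,0)$ is treated in the same way, with $\alpha$ and $\beta$ exchanged. □

## 7. Extensions

For least squares, Theorem 1 removes the need for a margin in $K$, and we obtain the constant in the rate suggested by BGT. Let $m_2(\alpha,\beta)$ be the second moment of the density (17), and set $m_2=0$ when $\alpha\beta=0$.

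**Corollary 2.** *Let $Y_i=\theta(i/n)+\psi_i$, where the $\psi_i$ are i.i.d., centered and sub-Gaussian, with variance $\sigma^2>0$. For every $K$-Lipschitz $\theta$, the least squares estimator satisfies*

$$\lim_{n\to\infty}n^{2/3}\,E\,\frac1n\sum_i(\hat\theta_i-\theta_i)^2=\sigma^{4/3}\int_0^1m_2\big(K-\theta'(t),K+\theta'(t)\big)\,dt.$$

**Proof:** At $x=\theta_j+zn^{-1/3}$, inequality (7) gives $D\ge c\min(z^2,z^3)$, uniformly in $j$ and $n$. Hence the variables $n^{2/3}\Delta_j^2$ are uniformly integrable. It suffices to find the limit law of $n^{1/3}\Delta_{\lceil n\tau\rceil}$ at each interior point $\tau$ where $\theta$ is differentiable.

If $|\theta'(\tau)|=K$, then on one side of $\tau$ the difference $\theta^x-\theta$ equals $(z+o(1))n^{-1/3}$ over a time interval of length $Ln^{-1/3}$, for every fixed $L$. Thus $D\to\infty$. The same holds for downward deviations, so the limit is zero.

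If $|\theta'(\tau)|<K$, we repeat the passage to the limit in Theorem 2. For the loss $(Y_i-x)^2/2$ we have $e_i=\xi_i$, so only (13) needs a replacement. Theorem 1 gives asymptotic tightness of $g_n(s)$, with bounds independent of $s$.

Let $L=4x/\min(\alpha,\beta)$. If $|g_n(s)|$ and $|g_n(s+L)|$ are at most $x$, then $p_n$ cannot keep a strict sign on $[s,s+L]$, since $g_n$ would then move by at least $4x$. So $|p_n(s)|$ is at most the oscillation of $p_n$ on this interval. That oscillation is at most $L(x+2KL)+o(1)$ plus the oscillation of $W_n$. This gives the required tightness of $p_n(s)$. □

The symmetry of the limit also gives confidence intervals that need no estimate of the slope, the information, or a bias. We use the convex hull method of Kuchibhotla, Balakrishnan, and Wasserman (2024).

**Corollary 3.** *In Part 2 of Theorem 2, let $m=1$ and $\Sigma>0$. Fix $B\ge2$, let $n$ run through multiples of $B$, and compute the DMLE separately on each residue class of indices modulo $B$. The interval spanned by the $B$ estimates of $\theta(\tau)$ has length $O_P(n^{-1/3})$, and its coverage probability tends to $1-2^{1-B}$.*

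**Proof:** Each class is an equally spaced grid shifted by less than one spacing, which does not affect the proof of Theorem 2. The $B$ rescaled errors are independent. Their common limit is symmetric, and it has no atom by Theorem 3. Hence the probability that they all have the same sign tends to $2^{1-B}$. □

## 8. Conclusions

For a scalar parameter and a convex loss, the Lipschitz constrained estimator obeys a deviation bound governed by a single alternative path, at every sample size. For smooth vector models it has a symmetric cube root limit. In the scalar case, the law of this limit is determined by one linear partial differential equation.

All our results concern a one-dimensional input. It remains open to express the factor $u$ in (17) through special functions, and to find an analogue of (17) for vector parameters.

## Appendix

**Proof of Proposition 1:** We use a weighted energy estimate. Let $\epsilon=\min(1,\kappa/64)$, and let $l$ maximize $|\Delta_k|-\epsilon|k-j|/n$ over $k$. Put

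$$\mu=|\Delta_l|+w,\qquad r_k=\mu+\epsilon|k-l|/n,\qquad\chi_k=(\mu/r_k)^4.$$

The choice of $l$ gives $|\Delta_k|\le r_k$, $|\Delta_j|\le\mu$ and $\epsilon|l-j|/n\le\mu$. By (9), it follows that $|N_k-N_j|\le Cwr_k$.

Since $\mu\ge1/n$, consecutive values of $r_k$ have ratio at most two. Therefore

$$|\chi_{k+1}-\chi_k|\,|\Delta_{k+1}|\le32\epsilon\chi_k/n\le\kappa\chi_k/(2n).$$

The vectors $f_k=\chi_k\Delta_k$ thus satisfy

$$P_k\cdot(f_{k+1}-f_k)\ge\kappa\chi_k|P_k|/(2n),\qquad|f_{k+1}-f_k|\le C\chi_k/n.$$

Take the inner product of $f_k$ with the identity $A_k\Delta_k/n=(P_k-P_{k-1})+(N_k-N_{k-1})$, and sum by parts. Since $P_0=P_n=0$,

$$\begin{aligned}\frac1n\sum_k\chi_k\Big(\frac{|\Delta_k|^2}R+\frac\kappa2|P_k|\Big)&\le|f_n||N_n-N_j|+|f_1||N_0-N_j|+\frac Cn\sum_k\chi_k|N_k-N_j|\\&\le Cw\Big(\max_k\chi_kr_k^2+\frac1n\sum_k\chi_kr_k\Big)\le Cw\mu^2.\end{aligned} \tag{21}$$

If $\mu\ge2w$, then at least $cn\mu$ indices near $l$ have $|\Delta_k|\ge\mu/4$ and $\chi_k\ge c$. The left-hand side of (21) is then at least $c\mu^3$. In either case $\mu\le Cw$, which bounds $\Delta_j$.

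At least $nw$ indices satisfy $|k-j|\le nw$, and each has $\chi_k\ge3^{-4}$. By (21), one of them has $|P_k|\le Cw^2$. In this range $|\Delta_i|\le Cw$, so (9) gives $|P_k-P_j|\le Cw^2$. □

**Proof of Proposition 2:** Write $H(y)=yv(y)\ge0$. Under Wiener measure started at $y$, with expectation $\mathbb E_y$, let $p$ be the coordinate process and let $g(t)=z+\int_0^tv(p)$. Since $g$ is bounded on bounded time intervals,

$$\exp\Big\{\int_0^tg\,dp-\frac12\int_0^tg^2\Big\}=\exp\Big\{g(t)p(t)-zy-\int_0^t\Big(\frac{g^2}2+H(p)\Big)\Big\} \tag{22}$$

is a martingale. By Girsanov's theorem it defines a law $Q_{z,y}$ under which $(g,p)$ is a Markov process solving (15). For any stopping time $S$ such that $g(S)p(S)=0$ on $\{S<\infty\}$,

$$Q_{z,y}\{S<\infty\}=e^{-zy}\,\mathbb E_y\Big[\exp\Big\{-\int_0^S\Big(\frac{g^2}2+H(p)\Big)\Big\};\,S<\infty\Big]. \tag{23}$$

*Escape.* The function $y\mapsto\mathbb E_y\exp\{-\int_0^1H(p)\}$ is continuous, is less than one, and vanishes at infinity. Its supremum is therefore $e^{-\lambda}$ for some $\lambda>0$. By (23) and the Markov property,

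$$Q_{z,y}\{p\text{ has a zero in }[k,\infty)\}\le e^{-zy-\lambda k},\qquad k=0,1,\dots \tag{24}$$

So $p$ eventually keeps one sign. After that, $g$ is linear and $p$ is a parabola plus a Brownian motion. This proves the dichotomy.

If $y+zs+\alpha s^2/2>W(s)$ for all $s\ge0$, the escape is upward. Hence $h(z,y)\to1$ as $y\to\infty$. Similarly, $h(z,y)\to0$ as $y\to-\infty$.

*Regularity in $z$.* We have

$$h(z,y)=1_{\{y>0\}}+\sum_{k\ge0}E_{Q_{z,y}}\big[1_{\{p(k+1)>0\}}-1_{\{p(k)>0\}}\big].$$

Up to time $t$, the density of $Q_{z+\delta,y}$ with respect to $Q_{z,y}$ is $\exp\{-\delta W(t)-\delta^2t/2\}$. By the Cauchy–Schwarz inequality and (24), the first two $z$-derivatives of the $k$th term are bounded by $C(k+1)e^{-(zy+\lambda k)/2}$. Thus $h_z$ and $h_{zz}$ exist and are bounded by $Ce^{-zy/2}$.

*The equation.* Let $\Psi=e^{zy}h$. By (22) and the Markov property,

$$\Psi(z,y)=\mathbb E_y\Big[\Psi(g(t),p(t))\exp\Big\{-\int_0^t\Big(\frac{g^2}2+H(p)\Big)\Big\}\Big].$$

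We have $|g(t)-z|\le Ct$, and $\Psi,\Psi_z,\Psi_{zz}$ grow at most exponentially in $y$. Taylor expansion therefore gives, locally uniformly as $t\downarrow0$,

$$\Psi(z,y)-\mathbb E_y\Psi(z,p(t))=\mathbb E_y\Big[\Psi_z(z,p(t))\int_0^tv(p)-\Psi(z,p(t))\int_0^t\Big(\frac{z^2}2+H(p)\Big)\Big]+O(t^2).$$

The right-hand side is $O(t)$, so $\Psi(z,\cdot)$ is a locally uniform limit of continuous functions. Together with the bounds on the $z$-derivatives, this shows that $\Psi$ and $\Psi_z$ are jointly continuous. Dividing by $t$ and letting $t\downarrow0$ gives, in the sense of distributions in $y$ on the whole line,

$$-\tfrac12\Psi_{yy}=v(y)\Psi_z-\big(z^2/2+H(y)\big)\Psi.$$

The right-hand side is locally bounded, and is continuous for $y\ne0$. Hence $\Psi_y$ exists and, as a locally uniform limit of difference quotients, is jointly continuous. Substituting $\Psi=e^{zy}h$ gives Part 2.

*Monotonicity and uniqueness.* Couple two solutions of (15) through their noise, and apply the pathwise comparison principle from the start of the proof of Theorem 3. Together with continuity, this gives the monotonicity in Part 1, and hence the limits in Part 3.

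Let $\tilde h$ be another function as in Part 3. Itô's formula applies to it after mollification, because $p$ spends zero time at the origin. So $\tilde h(g,p)$ is a bounded martingale. It converges to the indicator of upward escape, and therefore $\tilde h=h$. □
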